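\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\xs}{x^\star}
\newcommand{\ux}{\underline x}
\newcommand{\hx}{\widehat x}
\newcommand{\bmu}{\bar\mu}
\newcommand{\Epoch}{\mathrm{Epoch}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}

\title{\bf Instance-optimal stochastic convex optimization beyond quadratics: How many samples does it take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

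\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the number of stochastic gradients needed to estimate the minimizer of a smooth, strongly convex loss with Lipschitz Hessian under additive and multiplicative noise. The answer is expressed through the asymptotically optimal variance $\tau$, requires only second moments, and has no explicit dependence on the dimension. It closes the gap left open by Jiang and Pananjady, including all logarithmic factors. We first show that their method, VISOR, can miss the risk $\tau/n$ by the square of the condition number at every sample size $n$. We then show that an adaptive trust region around its epochs makes it optimal. A final refinement gives risk arbitrarily close to $\tau/n$ in ratio. The upper bounds also hold for convex losses whose Hessian is known to be positive definite only at the minimizer, such as unregularized logistic regression.
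\end{abstract}

\section{Introduction}

We wish to estimate the minimizer $\xs$ of a population objective
\[
F(x)=\EE_{z\sim P}[f(x,z)],\qquad x\in\RR^d,
\]
from $n$ independent samples. Suppose for now that $F$ is $L$-smooth and $\mu$-strongly convex, and write $\kappa=L/\mu$ and $A=\nabla^2F(\xs)$. As $n\to\infty$, the benchmark for the mean squared error is $\tau/n$, where
\begin{equation}\label{eq:tau}
\tau=\trace(\Lambda),\qquad \Lambda=A^{-1}\operatorname{cov}(\nabla f(\xs,z))A^{-1};
\end{equation}
see \cite{PJ,DR}. Asymptotic theory does not say how large $n$ must be for this benchmark to be attainable.

The best finite-sample answer we know is due to Jiang and Pananjady \cite{JP}. Let $L_H$ be the Lipschitz constant of $A^{-1}\nabla^2F$, and let $\zeta$ be the mean-square Lipschitz constant of the gradient noise. They assume in addition that $\nabla f(x,z)$ is sub-exponential with scale $\sigma_1+\sigma_2\|x-\xs\|$. Their main guarantee \cite[Theorem 5.7 and Corollary 5.8]{JP} is that a variance-reduced method, VISOR, has risk $O(\tau/n)$. They summarize its sample requirement, up to logarithms, as
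\begin{equation}\label{eq:old}
\sqrt\kappa+\frac{\zeta^2+d\sigma_2^2}{\mu^2}+\frac{L_H^2\,d\sigma_1^2}{\lambda_{\min}(A)^2}.
\end{equation}
Their lower bounds call only for $\sqrt\kappa+\zeta^2/\mu^2+L_H^2\tau$ samples. The last term of \eqref{eq:old} is always at least $L_H^2\tau$. It can be $d\kappa^2$ times larger, for example when the noise is Gaussian and lies along the top eigenvector of $A$. A matching characterization is posed as an open problem in \cite[Section 6]{JP}.

\subsection{An illustrative example: What goes wrong beyond quadratics?}

Take a function on the line whose curvature is $L$ at $\xs$ and falls to $\mu$ within distance $1/L_H$. A small error in the estimated gradient moves the minimizer by $1/L$ times that error. An error much larger than $L/L_H$ moves it by about $1/\mu$ times that error. Rare large errors are thus amplified by an extra factor of $\kappa$, and they can dominate the risk.

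It is natural to truncate such errors. However, the norm in which gradients should be truncated is $\|A^{-1}\cdot\|$, which is unknown. One could instead aggregate many independent runs, but this multiplies the cost of optimization by the number of runs. This leads to two questions:
\begin{enumerate}
\item[Q1.] How many samples does a varying Hessian cost?
\item[Q2.] Can one method pay only this cost, with no tail assumption and no loss of acceleration?
\end{enumerate}

\subsection{Contributions and organization}

Let $R$ be a known bound on the initial distance to $\xs$.
\begin{enumerate}
\item \textbf{The complexity, up to universal constants.} Let $\kappa\ge2$ and $\epsilon\le R^2/16$. Under second moments alone, the number of stochastic gradients that is necessary and sufficient for $\EE\|\hx-\xs\|^2\le\epsilon$ is of order
\begin{equation}\label{eq:headline}
\frac{\tau}{\epsilon}+L_H^2\tau\log\Big(1+\frac{\min\{R,\kappa/L_H\}^2}{\epsilon}\Big)+\Big(\sqrt\kappa+\frac{\zeta^2}{\mu^2}\Big)\log\frac{R^2}{\epsilon}
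\end{equation}
(Theorem~\ref{thm:main}). The middle term answers Q1. It vanishes as $L_H\to0$ and tends to the worst-case rate $\kappa^2\tau/\epsilon$ as $L_H\to\infty$.

\item \textbf{An instance-optimal algorithm.} We give a one-pass method with $O(d)$ memory that does not need to know $\tau$. Once $n\gtrsim L_H^2\tau\log(2+\min\{\kappa,L_HR\})$, it satisfies
\[
\EE\|\hx-\xs\|^2\le \frac{C\tau}{n}+2R^2\exp\Big(-\frac{cn}{\sqrt\kappa+\zeta^2/\mu^2}\Big)
\]
(Theorem~\ref{thm:const}). Thus $d$, $\sigma_1$ and $\sigma_2$ all disappear from \eqref{eq:old}. The logarithm in the threshold is necessary (Proposition~\ref{prop:wells}), and VISOR itself has no such guarantee (Proposition~\ref{prop:visor}). The constant $C$ can be reduced to $1+\gamma$ at a cost polynomial in $1/\gamma$ (Theorem~\ref{thm:sharp}).

\item \textbf{Removing strong convexity.} In the term $\sqrt{L/\mu}+\zeta^2/\mu^2$, we may replace $\mu$ by $\max\{\mu,\lambda_{\min}(A)/(1+L_HR)\}$. In particular, $\mu=0$ is allowed. For generalized linear models, this gives guarantees that do not degrade as the regularization vanishes (Corollary~\ref{cor:glm}).
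\end{enumerate}

Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:warm} makes the example above precise. Section~\ref{sec:alg} builds the algorithm, Section~\ref{sec:upper} gives its guarantees, and Section~\ref{sec:lower} completes the lower bounds. The longer proofs are in the appendix.

\subsection{Related work}

\paragraph{Non-asymptotic instance-dependent guarantees.}
Finite-sample bounds with an asymptotically optimal leading term are known for averaged stochastic gradient descent \cite{MB}, streaming SVRG \cite{FGKS} and ROOT-SGD \cite{ROOT}. For non-quadratic losses, these bounds use fourth moments, and their burn-in is not accelerated. Accelerated single-pass methods for generalized linear prediction are studied in \cite{CDF}, and adaptivity to the curvature at the optimum of logistic regression in \cite{Bach}. Our starting point is \cite{JP}. From it we take the epoch structure, which goes back to \cite{JZ,FGKS}, the geometric batch schedule, and the use of an accelerated inner loop \cite{GL} with state-dependent noise.

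\paragraph{Trust regions and robust aggregation.}
Trust-region methods whose models are accurate only with a fixed probability are analyzed in \cite{BSV,CMS,SX}. The idea of treating the radius as a biased random walk comes from this literature. Our rule uses no function values or acceptance test, and our potential controls the mean squared error of the last iterate under a fixed budget. Selecting among independent runs is a device of Nemirovski and Yudin \cite{NY}; see also \cite{HS,DDXZ}. We use it only to sharpen the leading constant, and only with three runs.

\paragraph{Lower bounds.}
Linear tilts of an objective are a standard source of statistical lower bounds \cite{ZCDL,DR,JP}. In our construction, the two tilted problems have distant minimizers but the same $A$ and $\Lambda$. The term $\sqrt\kappa\log(R^2/\epsilon)$ is classical \cite{NY,Nes}, and we claim no novelty for it. We include a proof that covers randomized methods, based on the block Krylov idea of \cite{Chewi}; see also \cite{DEM}.

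\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\BB(x,r)$ for a closed ball, and $\Pi_S$ for projection onto $S$. For a random variable $Z$, let $|Z|_2=(\EE Z^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only such constants.

\section{Formal setup and examples}\label{sec:setup}

We place the initial point at the origin. Fix $0\le\mu\le\omega\le L$ and $\zeta\ge0$, with $\omega,L_H,R>0$.

\begin{assumption}\label{as:A}
The function $F$ is twice continuously differentiable, with $\mu I\preceq\nabla^2F\preceq LI$. It has a minimizer $\xs\in\BB(0,R)$, the matrix $A=\nabla^2F(\xs)$ satisfies $A\succeq\omega I$, and
\[
\|A^{-1}(\nabla^2F(x)-\nabla^2F(x'))\|\le L_H\|x-x'\|\qquad\text{for all }x,x'.
\]
\end{assumption}

\begin{assumption}\label{as:B}
The gradient $\nabla f(x,z)$ has mean $\nabla F(x)$ and a finite second moment. For all $x,x'$,
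\[
\EE\|\nabla f(x,z)-\nabla F(x)-\nabla f(x',z)+\nabla F(x')\|^2\le\zeta^2\|x-x'\|^2.
\]
\end{assumption}

Both assumptions are in force throughout. When $\omega=\mu$, they are Assumptions A and B of \cite{JP}, together with a bound on the initial distance. As in that paper, any norm $\|x\|_Q=\langle x,Qx\rangle^{1/2}$ may be used, with gradients measured in the dual norm. The substitution $x\mapsto Q^{1/2}x$ reduces this to the Euclidean case, with $\tau=\EE\|A^{-1}\nabla f(\xs,z)\|_Q^2$.

Define
\begin{equation}\label{eq:params}
D=\min\Big\{R,\frac{\kappa}{L_H}\Big\},\qquad
\bmu=\max\Big\{\mu,\frac{\omega}{1+L_HR}\Big\},\qquad
q=\sqrt{\frac L\bmu}+\frac{\zeta^2}{\bmu^2}.
\end{equation}
If $\mu=0$, we read both $\kappa$ and $\kappa^2\tau$ as $+\infty$. Note that $q\ge1$, and that $\bmu=\mu$ when $\omega=\mu$.

In upper bounds, $\tau$ is the quantity \eqref{eq:tau} for the instance at hand. In lower bounds it is a parameter. We let $\cP$ be the class of instances $(f,P)$, in any dimension, that satisfy both assumptions and $\trace(\Lambda)\le\tau$.

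An \emph{estimator} knows $f$ and observes $z_1,\dots,z_n$. A \emph{first-order method} accesses the instance only through calls $(x,i)\mapsto\nabla f(x,z_i)$. Both may be randomized and may know the parameters of $\cP$. A method that makes $n$ calls touches at most $n$ samples, so it is also an estimator. Let $\mathfrak n(\epsilon)$ be the smallest number of calls with which some first-order method has risk $\EE\|\hx-\xs\|^2\le\epsilon$ on all of $\cP$. Our methods make at most two calls per sample.

\paragraph{Example: Generalized linear models.}
Let $z=(X,Y)$, let $\alpha\ge0$, and take
\[
f(x,z)=\psi(\langle x,X\rangle)-Y\langle x,X\rangle+\tfrac\alpha2\|x\|^2,
\]
where $0\le\psi''\le L_1$ and $\psi''$ is $L_2$-Lipschitz. Suppose that $\EE\langle v,X\rangle^4\le\sigma^4$ for all unit vectors $v$, and that $\EE[Y^2\|X\|^2]<\infty$. Suppose also that $F$ has a minimizer in $\BB(0,R)$ with $A\succeq\omega I$, where $\omega\ge\alpha$. We have $\nabla^2F(x)=\EE[\psi''(\langle x,X\rangle)XX^\top]+\alpha I$. For unit vectors $u,v$, H\"older's inequality gives $\EE[|\langle u,X\rangle|\langle v,X\rangle^2]\le\sigma^3$ and $\EE[\langle v,X\rangle^2\|X\|^2]\le d\sigma^4$. Hence both assumptions hold with
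\begin{equation}\label{eq:glm}
\mu=\alpha,\qquad L=L_1\sigma^2+\alpha,\qquad L_H=L_2\sigma^3/\omega,\qquad\zeta^2=L_1^2d\sigma^4.
\end{equation}

\section{Warmup: A function with two wells}\label{sec:warm}

For $h\in[\omega,L]$ and $a\in(0,R]$, let $\phi$ be an even function on $\RR$ with
\[
\phi''(x)=\max\big\{\mu,\ h\big(1-L_H\big||x|-a\big|\big)\big\}.
\]
Then $\phi''$ is $hL_H$-Lipschitz, takes values in $[\mu,h]$, and equals $h$ at $\pm a$. Put
\begin{equation}\label{eq:wells}
b=\phi'(a)\le\mu a+h\min\{a,1/L_H\},\qquad F_\pm(x)=\phi(x)\mp bx.
\end{equation}
Each $F_\pm$ satisfies Assumption~\ref{as:A}, with $\xs=\pm a$ and $A=h$.

\subsection{Information-theoretic lower bound}

\begin{proposition}\label{prop:wells}
Let $\tau>0$ and $a\in(0,R]$. Every estimator based on $n$ samples satisfies
\[
\sup_{\cP}\EE\|\hx-\xs\|^2\ge\frac{a^2}{4}\exp\Big(-\frac{2n}{\tau}\Big(\frac a\kappa+\frac1{L_H}\Big)^2\Big).
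\]
\end{proposition}
\begin{proof}
Take $h=L$, $f(x,z)=\phi(x)-zx$ and $P_\pm=N(\pm b,L^2\tau)$. The objectives are $F_\pm$, the noise is additive, and $\Lambda=\tau$ in both instances. By \eqref{eq:wells},
\[
\mathrm{KL}(P_+^n\|P_-^n)=\frac{2nb^2}{L^2\tau}\le\frac{2n}{\tau}\Big(\frac a\kappa+\frac1{L_H}\Big)^2.
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy} gives $P_+^n(\hx\le0)+P_-^n(\hx>0)\ge\frac12\exp(-\mathrm{KL})$. On each of these events the squared error is at least $a^2$.
\end{proof}

Take $a=D$ and $s=n/(L_H^2\tau)$. The risk is then at least $\frac14(L_HD)^2s\exp(-8s)\cdot\tau/n$. So whenever $1\le s\le\frac18\log(L_HD)$, every estimator misses the benchmark by a factor of at least $L_HD/4=\min\{\kappa,L_HR\}/4$. A constant multiple of $L_H^2\tau$ samples is therefore not enough, even with Gaussian noise and known $A$ and $\Lambda$.

\subsection{Sub-optimality of VISOR}

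An epoch of VISOR starts at a point $\tilde x$ and averages a batch of $N$ gradients there to obtain $\widehat g$. It then approximates the solution $\ux$ of $\nabla F(\ux)=\nabla F(\tilde x)-\widehat g$. When the noise is additive, the inner loop is deterministic. The accuracy prescribed in \cite{JP} is then $\|\hx-\ux\|\le\frac14\|\tilde x-\ux\|$.

\begin{proposition}\label{prop:visor}
Let $\mu,\tau>0$. Fix any $n$ and any parameters for VISOR that use at most $n$ samples and meet this accuracy. On some instance in $\cP$, its risk is at least $\kappa^2\tau/(2n)$.
\end{proposition}
\begin{proof}
Take $h=L$, $a=R$ and $f(x,z)=F_+(x)-zx$. Let $z=\pm M$ with probability $p/2$ each and $z=0$ otherwise, where $p=L^2\tau/M^2$. We let $M\to\infty$.

Let $N\le n$ be the size of the last batch. With probability $Np(1-p)^{n-1}$, exactly one sample is nonzero and it lies in this batch. On that event, $\tilde x$ does not depend on $M$, and $|F_+'(\ux)|=M/N$. Since $F_+''=\mu$ outside a bounded interval, $|\hx-\xs|\ge(\frac34-o(1))M/(N\mu)$. The risk is thus at least $(\frac9{16}-o(1))\kappa^2\tau/N$.
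\end{proof}

Hence removing the tail parameters from \eqref{eq:old} requires a change to the algorithm.

\section{The general framework and its inner loop}\label{sec:alg}

Algorithm~\ref{alg:outer} treats the output of each epoch as a proposal and moves toward it by at most the current radius. The radius doubles when a step is truncated and shrinks when steps are short. A bad epoch can then cause only a bounded setback, which a constant number of good epochs repair.

\begin{algorithm}[ht]
\caption{Trust-region VISOR, with minimum radius $\rho\ge1/L_H$ and batch sizes $N_1,\dots,N_K$}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $x_0=0$, $r_0=R+\rho$ and $\theta_0=1/1200$.
\For{$k=1,\dots,K$}
\State $y_k=\Epoch(x_{k-1},N_k,\theta_0)$
\State $x_k=\Pi_{\BB(x_{k-1},r_{k-1})}(y_k)$
\State $r_k=\max\{\rho,\ r_{k-1}/2,\ 2\|x_k-x_{k-1}\|\}$
\EndFor
\State \Return $x_K$
\end{algorithmic}
\end{algorithm}

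\begin{algorithm}[ht]
\caption{$\Epoch(x,N,\theta)$}\label{alg:epoch}
\begin{algorithmic}[1]
\State Set $\lambda=\theta\bmu$, $T=\lceil4\theta^{-1}\sqrt{L/\lambda}\rceil$, $m=1+\lfloor2(T+1)\zeta^2/(\theta^2L\lambda)\rfloor$ and $u_0=v_0=x$.
\State Draw $N$ fresh samples and set $\widehat g=\frac1N\sum_{i}\nabla f(x,z_i)$.
\For{$t=1,\dots,T$}
\State Set $w_t=\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}v_{t-1}$ and draw $m$ fresh samples $z_{t,i}$.
\State $g_t=\widehat g+\lambda(w_t-x)+\frac1m\sum_i\big(\nabla f(w_t,z_{t,i})-\nabla f(x,z_{t,i})\big)$
\State $u_t=w_t-\frac1{2L}g_t$ and $v_t=v_{t-1}-\frac t{4L}g_t$
\EndFor
\State \Return $y=\Pi_{\BB(0,R)}(u_T)$
\end{algorithmic}
\end{algorithm}

Each $x_k$ lies on the segment from $x_{k-1}$ to $y_k$, and hence in $\BB(0,R)$. An epoch (Algorithm~\ref{alg:epoch}) approximately minimizes
\[
G(u)=F(u)+\langle\widehat g-\nabla F(x),u\rangle+\tfrac\lambda2\|u-x\|^2.
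\]
Let $\ux$ be the minimizer of $G$. The proximal term is what allows $\mu=0$.

Throughout this section we fix $x\in\BB(0,R)$, $\theta\in(0,1/8]$ and
\[
N\ge B_\theta:=\lceil50\,\theta^{-6}q\rceil,
\]
and we write $e=\|x-\xs\|\le2R$. Decompose $\widehat g-\nabla F(x)=\xi+\eta$, where $\xi=\frac1N\sum_i\nabla f(\xs,z_i)$. Set
\[
W=\|A^{-1}\xi\|,\qquad V=3\theta e+\|\eta\|/\lambda,\qquad\mathcal E=\{L_HW\le1/4\}.
\]
Assumption~\ref{as:B} gives $\EE\|\eta\|^2\le\zeta^2e^2/N\le\theta^2\lambda^2e^2$. Together with Markov's inequality, this yields
\begin{equation}\label{eq:moments}
\EE W^2=\tau/N,\qquad|V|_2\le4\theta e,\qquad\Pr(\mathcal E^c)\le16L_H^2\tau/N.
\end{equation}

\subsection{The exact solution of an epoch}

\begin{lemma}\label{lem:pop}
On $\mathcal E$ we have $\|\ux-\xs\|\le(1+2L_HW)W+V$. If $\mu>0$, then always $\|\ux-\xs\|\le\kappa W+V$.
\end{lemma}

The proof is in Appendix~\ref{app:pop}.

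\subsection{The inner loop}

The next lemma is a variant of \cite[Proposition 4.5]{JP}. We give a self-contained proof in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
The inner loop uses $Tm\le B_\theta$ samples, and
\[
\EE\big[\|u_T-\ux\|^2\mid z_1,\dots,z_N\big]\le\theta^2\|x-\ux\|^2.
\]
\end{lemma}

\begin{proposition}\label{prop:epoch}
Let $y=\Epoch(x,N,\theta)$ and $\Delta=\|y-\xs\|$.
\begin{enumerate}
\item[(a)] There is a random variable $U\ge0$ with $\EE U^2\le36\theta^2(e^2+\tau/N)$ such that $\Delta\le(1+2L_HW)W+U$ on $\mathcal E$.
\item[(b)] We have $\EE\Delta^2\le36(\theta^2e^2+\delta^2)$, where $\delta^2=\min\{R^2,\kappa^2\tau/N\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\xs\in\BB(0,R)$, we have $\Delta\le\|\ux-\xs\|+\|u_T-\ux\|$. For (a), take $U=V+\|u_T-\ux\|\mathbf 1_{\mathcal E}$. The event $\mathcal E$ depends only on $z_1,\dots,z_N$. The two lemmas and \eqref{eq:moments} therefore give
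\[
|U|_2\le4\theta e+\theta\big(e+\tfrac32\sqrt{\tau/N}+4\theta e\big)\le\theta\big(\tfrac{11}2e+\tfrac32\sqrt{\tau/N}\big).
\]
For (b), the case $\delta=R$ follows from $\Delta\le2R$. Otherwise $\mu>0$, and
\[
|\Delta|_2\le(1+\theta)(\delta+4\theta e)+\theta e\le\tfrac{11}2\theta e+\tfrac32\delta.
\]
Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Analysis of the trust region}

For a point at distance $e$ from $\xs$ and a radius $r\ge\rho$, define the potential
\[
\Psi=\max\Big\{e,\ \frac{e^2}{r},\ \frac{r-\rho}{5}\Big\}.
\]
The second entry penalizes a radius that is too small, and the third penalizes one that is too large. Let $x^+,r^+,e^+,\Psi^+$ be the values after lines 4--5 of Algorithm~\ref{alg:outer} are applied with proposal $y$. The following deterministic inequality is the central step of the analysis.

\begin{lemma}\label{lem:trust}
Let $y$ be any point. Put $\Delta=\|y-\xs\|$, $h=\max\{1,e/r\}$ and $\bar\Delta=\min\{\Delta,hr\}$. Then
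\[
\Psi^+\le\max\{\Psi/2,\ 50h\bar\Delta\}.
\]
\end{lemma}
\begin{proof}
Let $s=\|x^+-x\|$. The point $x^+$ lies on the segment $[x,y]$. Together with the update rule, this gives
\[
e^+\le\max\{e,\Delta\},\quad s\le\min\{r,e+\Delta\},\quad r^+\ge\frac r2,\quad\frac{r^+-\rho}5\le\max\Big\{\frac\Psi2,\frac{2s}5\Big\}.
\]

\emph{Case 1: $\Delta\le e/5$.} Here $2s/5\le12e/25\le\Psi/2$. If $\|y-x\|\le r$, then $e^+\le e/5$ and $(e^+)^2/r^+\le2e^2/(25r)$. Otherwise $s=r$ and $r^+=2r$, so $(e^+)^2/r^+\le e^2/(2r)$. In that case we also have
\[
e^+\le(\|y-x\|-r)+\Delta\le\tfrac75e-r\le e^2/(2r),
\]
because $r+e^2/(2r)\ge\sqrt2\,e$. Either way, $\Psi^+\le\Psi/2$.

\emph{Case 2: $\Delta>e/5$.} If $\bar\Delta=\Delta$, then $s\le6\bar\Delta$ and $e^+\le5\bar\Delta$. If $\bar\Delta=hr=\max\{r,e\}$, the same two bounds follow from $s\le r$ and $e^+\le e+r$. Finally, $(e^+)^2/r^+\le50\bar\Delta^2/r\le50h\bar\Delta$.
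\end{proof}

Only the truncated error $\bar\Delta$ enters Lemma~\ref{lem:trust}. This is why Markov's inequality can replace a tail assumption. Define
\[
\tau_\rho=\tau\min\{L_H^2\rho^2,\kappa^2\},
\]
which equals $\tau$ when $\rho=1/L_H$.

\begin{proposition}\label{prop:drift}
Let $\rho\ge1/L_H$ and $y=\Epoch(x,N,\theta_0)$. There is a universal constant $c_0\in(0,1]$ such that
\begin{align}
\EE(\Psi^+)^2&\le\tfrac12\Psi^2+C(\delta^2+\delta^4/\rho^2)&&\text{always},\label{eq:drift1}\\
\EE(\Psi^+)^2&\le\tfrac12\Psi^2+C\tau_\rho/N&&\text{if }\tau_\rho/(N\rho^2)\le c_0.\label{eq:drift2}
\end{align}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:trust} gives $\EE(\Psi^+)^2\le\frac14\Psi^2+2500h^2\EE\bar\Delta^2$. The constant $\theta_0$ was chosen so that $2500\cdot72\theta_0^2=\frac18$. The definition of $\Psi$ and the bound $r\ge\rho$ imply
\[
he\le\Psi,\qquad h^2\le1+\Psi/\rho,\qquad h^2r=\max\{r,e^2/r\}\le\rho+5\Psi.
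\]
By Proposition~\ref{prop:epoch}(b),
\begin{equation}\label{eq:global}
h^2\EE\bar\Delta^2\le36\theta_0^2\Psi^2+36\delta^2(1+\Psi/\rho).
\end{equation}
Young's inequality $C\delta^2\Psi/\rho\le\Psi^2/8+2C^2\delta^4/\rho^2$ now proves \eqref{eq:drift1}.

Next, we have $\bar\Delta\le\frac32W+U$ on $\mathcal E$, and $\bar\Delta\le hr$ on $\mathcal E^c$. By Proposition~\ref{prop:epoch}(a) and \eqref{eq:moments},
\[
h^2\EE\bar\Delta^2\le h^2\Big(72\theta_0^2e^2+\frac{6\tau}N\Big)+(h^2r)^2\,\frac{16L_H^2\tau}{N}
\le72\theta_0^2\Psi^2+\frac{CL_H^2\rho^2\tau}{N}\Big(1+\frac{\Psi^2}{\rho^2}\Big),
\]
where we used $L_H\rho\ge1$. By \eqref{eq:global}, the last bound also holds with $\kappa^2$ in place of $L_H^2\rho^2$. Therefore
\[
\EE(\Psi^+)^2\le\frac38\Psi^2+\frac{C\tau_\rho}{N}\Big(1+\frac{\Psi^2}{\rho^2}\Big),
\]
which gives \eqref{eq:drift2} for small enough $c_0$.
\end{proof}

\section{Instance-dependent guarantees for the overall algorithm}\label{sec:upper}

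Given a sample budget $n$, let $B=B_{\theta_0}$, $K=\lfloor n/(4B)\rfloor$ and $J=\lceil17\log(2+D/\rho)\rceil$. We always run Algorithm~\ref{alg:outer} with
\begin{equation}\label{eq:schedule}
N_k=B+\Big\lfloor\frac n{20}\Big(\frac45\Big)^{K-k}+\frac n{4J}\mathbf 1\{K-k<J\}\Big\rfloor.
\end{equation}
This is a geometric schedule in which the last $J$ batches are enlarged. Including the inner loops, it uses at most $2KB+n/4+n/4\le n$ samples. It does not depend on $\tau$.

\begin{proposition}\label{prop:meta}
If $\rho\ge1/L_H$ and $n\ge4J\tau_\rho/(c_0\rho^2)$, then
\[
\EE\|x_K-\xs\|^2\le C\tau_\rho/n+2R^2\exp(-cn/q).
\]
\end{proposition}
\begin{proof}
Put $t=\tau_\rho/(n\rho^2)\le1$, $t_k=\tau_\rho/(N_k\rho^2)$ and $\chi=2+D/\rho$. With $j=K-k$, the schedule gives $t_k\le20(5/4)^jt$ for all $j$. It also gives $t_k\le4Jt\le c_0$ for $j<J$.

If $t_k\le c_0$, we use \eqref{eq:drift2}, whose additive term is $C\rho^2t_k$. If $t_k>c_0$, we use \eqref{eq:drift1}. In this case
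\[
\frac{\delta^2}{\rho^2}=\min\Big\{\frac{R^2}{\rho^2},\ t_k\max\Big\{1,\frac{\kappa^2}{L_H^2\rho^2}\Big\}\Big\}\le\frac{\chi^2t_k}{c_0}.
\]
The right side exceeds one, so the additive term is at most $C\rho^2\chi^4t_k^2$.

The initial potential is at most $R$. Unrolling the recursion and using $t^2\le t$, we obtain
\[
\EE\|x_K-\xs\|^2\le\EE\Psi_K^2\le2^{-K}R^2+C\rho^2t\Big[\sum_{j\ge0}\Big(\frac58\Big)^j+\chi^4\sum_{j\ge J}\Big(\frac{25}{32}\Big)^j\Big].
\]
The bracket is bounded by a universal constant because $17\log(32/25)>4$. Finally, $K\ge n/(4B)-1$ and $B\lesssim q$.
\end{proof}

\subsection{Attaining the asymptotic risk}

The choice $\rho=1/L_H$ gives our counterpart of the main guarantee of \cite{JP}.

\begin{theorem}\label{thm:const}
Suppose that Assumptions~\ref{as:A} and~\ref{as:B} hold, and that $n\ge CL_H^2\tau\log(2+\min\{\kappa,L_HR\})$. Then Algorithm~\ref{alg:outer} with $\rho=1/L_H$ uses at most $n$ samples and satisfies
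\[
\EE\|x_K-\xs\|^2\le\frac{C\tau}{n}+2R^2\exp(-cn/q).
\]
\end{theorem}

By Proposition~\ref{prop:wells}, the threshold cannot be lowered by more than a constant factor when $\min\{\kappa,L_HR\}$ is large.

To sharpen the leading constant, we spend almost all samples on one last epoch, in the spirit of a classical one-step estimator. Fix $\gamma\in(0,1]$ and a small universal constant $c_1$.
\begin{enumerate}
\item Run the method of Theorem~\ref{thm:const} three times independently, each with budget $n_1=\lfloor\gamma n/48\rfloor$. Let $\tilde x$ be either member of a closest pair of outputs.
\item Set $\theta=c_1\gamma^{3/2}$ and $N=n-3n_1-B_\theta$, and compute $y=\Epoch(\tilde x,N,\theta)$.
\item Return $\hx=\Pi_{\BB(\tilde x,r)}(y)$, where $r=\gamma/(32L_H)$.
\end{enumerate}

\begin{theorem}\label{thm:sharp}
Suppose that Assumptions~\ref{as:A} and~\ref{as:B} hold, and that
\[
n\ge C\gamma^{-10}q+C\gamma^{-5}L_H^2\tau\log(2+\min\{\kappa,L_HR\}).
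\]
Then this procedure uses at most $n$ samples and satisfies
\[
\EE\|\hx-\xs\|^2\le(1+\gamma)\frac\tau n+CR^2\exp(-c\gamma n/q).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Proposition~\ref{prop:lower}(a) below shows that no constant smaller than one is possible.

\subsection{Attaining a prescribed accuracy}

When the target error $\sqrt\epsilon$ exceeds $1/L_H$, a larger minimum radius saves samples. Define
\[
\mathcal S(\epsilon)=\frac\tau\epsilon+L_H^2\tau\log\Big(1+\frac{D^2}{\epsilon}\Big)+\frac{\zeta^2}{\bmu^2}\log\frac{R^2}\epsilon.
\]

\begin{corollary}\label{cor:complexity}
Let $0<\epsilon\le R^2/16$ and $\rho=\max\{1/L_H,\sqrt\epsilon\}$. If $n\ge C\mathcal S(\epsilon)+C\sqrt{L/\bmu}\,\log(R^2/\epsilon)$, then Algorithm~\ref{alg:outer} has risk at most $\epsilon$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:meta}, it suffices to show that $\tau_\rho/\epsilon+J\tau_\rho/\rho^2\lesssim\mathcal S(\epsilon)$. Put $s=D/\sqrt\epsilon$, so that $J\lesssim\log(2+s)$.

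If $\rho=1/L_H$, then $\tau_\rho=\tau$ and $L_H^2\tau\le\tau/\epsilon$. The claim follows from $J\lesssim1+\log(1+s^2)$.

If $\rho=\sqrt\epsilon$, then $\tau_\rho/\epsilon=L_H^2\tau\min\{1,s^2\}$, because $R^2\ge\epsilon$. The claim follows from $\min\{1,s^2\}\log(2+s)\lesssim\log(1+s^2)$.
\end{proof}

\subsection{Consequence for generalized linear models}

Substituting \eqref{eq:glm} into Theorem~\ref{thm:sharp} covers every model in the example of Section~\ref{sec:setup}. We state the logistic case.

\begin{corollary}\label{cor:glm}
In that example, let $\psi(t)=\log(1+\exp t)$, $Y\in\{0,1\}$ and $\alpha\in[0,1]$. There is a constant $C'$, depending only on $(\gamma,\sigma,\omega,R)$, such that for all $n\ge C'd$,
\[
\EE\|\hx-\xs\|^2\le(1+\gamma)\tau/n+C'\exp\big(-n/(C'd)\big).
\]
\end{corollary}
\begin{proof}
Since $\bmu\ge\omega/(1+L_HR)$, equation \eqref{eq:glm} gives $q\le C'd$. Since $|\psi'-Y|\le1$, we have $\tau\le d\sigma^2/\omega^2$. Now apply Theorem~\ref{thm:sharp} and enlarge $C'$.
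\end{proof}

For this model, \cite[Proposition 5.9]{JP} requires sub-Gaussian covariates and a sample size of order $d/\alpha^4$.

\section{Lower bounds in the general setting}\label{sec:lower}

Proposition~\ref{prop:wells} accounts for the middle term of \eqref{eq:headline}. The next result, proved in Appendix~\ref{app:lower}, accounts for the others.

\begin{proposition}\label{prop:lower}
The worst-case risk over $\cP$ is at least
\begin{enumerate}
\item[(a)] $(n/\tau+\pi^2/R^2)^{-1}$ for every estimator based on $n$ samples, if $\tau>0$;
\item[(b)] $R^2\exp(-9n\bmu^2/\zeta^2)$ for every estimator based on $n$ samples, if $\zeta>0$;
\item[(c)] $\frac14R^2\exp\big(-14(n+1)\sqrt{\omega/L}\big)$ for every first-order method with $n$ calls, if $L\ge2\omega$.
\end{enumerate}
\end{proposition}

We can now state the full characterization.

\begin{theorem}\label{thm:main}
Let $L\ge2\omega$ and $0<\epsilon\le R^2/16$. Then
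\[
\mathcal S(\epsilon)+\sqrt{\frac L\omega}\log\frac{R^2}\epsilon\ \lesssim\ \mathfrak n(\epsilon)\ \lesssim\ \mathcal S(\epsilon)+\sqrt{\frac L\bmu}\log\frac{R^2}\epsilon.
\]
Moreover, every estimator with risk at most $\epsilon$ on $\cP$ needs at least $c\,\mathcal S(\epsilon)$ samples. In particular, in the setting $\omega=\mu$ of \cite{JP},
\[
\mathfrak n(\epsilon)\asymp\frac{\tau}{\epsilon}+L_H^2\tau\log\Big(1+\frac{\min\{R,\kappa/L_H\}^2}{\epsilon}\Big)+\Big(\sqrt\kappa+\frac{\zeta^2}{\mu^2}\Big)\log\frac{R^2}{\epsilon}.
\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:complexity}. For the lower bound, suppose that risk $\epsilon$ is attained with $n$ samples or calls. It suffices to bound $n$ below by each nonzero term separately.

Part (a) of Proposition~\ref{prop:lower} gives $n\ge(1-\pi^2/16)\tau/\epsilon$. Part (b) gives $n\ge\zeta^2\log(R^2/\epsilon)/(9\bmu^2)$. For first-order methods, part (c) gives $n+1\gtrsim\sqrt{L/\omega}\log(R^2/\epsilon)$. Here $n\ge1$, since a method with no calls has risk at least $R^2$ at one of $\xs=\pm R$.

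It remains to treat the middle term. If $D\ge4\sqrt\epsilon$, then Proposition~\ref{prop:wells} with $a=D\le\kappa/L_H$ gives
\[
n\ge\tfrac18L_H^2\tau\log\big(D^2/(4\epsilon)\big)\gtrsim L_H^2\tau\log(1+D^2/\epsilon).
\]
Otherwise take $a=4\sqrt\epsilon\le R$. Then $D=\kappa/L_H<a$, and the same proposition gives
\[
n\ge\frac{\kappa^2\tau\log4}{128\,\epsilon}\gtrsim L_H^2\tau\,\frac{D^2}\epsilon\ge L_H^2\tau\log(1+D^2/\epsilon).\qedhere
\]
\end{proof}

\section{Discussion}

For smooth, strongly convex problems with Lipschitz Hessian, the costs of estimation, varying curvature and optimization add up, and second moments suffice to attain their sum. The trust region is what prevents the logarithms in these costs from multiplying.

Some questions remain. In the more general setting $\omega>\mu$, the statistical terms of Theorem~\ref{thm:main} match, but the deterministic terms differ by a factor $\sqrt{\omega/\bmu}$. Our characterization is minimax over the instances with a given bound on $\trace(\Lambda)$, and the logarithm in the middle term may be avoidable when $\Lambda$ has large effective rank. Our method also needs the parameters in Assumptions~\ref{as:A} and~\ref{as:B}. Finally, its numerical constants are large, and we have optimized neither them nor the powers of $\gamma$ in Theorem~\ref{thm:sharp}.

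\appendix

\section{Proofs deferred from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:pop}}\label{app:pop}

For $p\in\RR^d$, let $S(p)$ be the unique $v$ with $\nabla F(\xs+v)+\lambda v=p$. By strong monotonicity, $S$ is $(\mu+\lambda)^{-1}$-Lipschitz. With $p_0=\lambda(x-\xs)$, the equation $\nabla G(\ux)=0$ reads
\[
\ux-\xs=S(p_0-\xi-\eta).
\]

Write $w=\|A^{-1}p\|$. We first show that
\begin{equation}\label{eq:inverse}
\|S(p)\|\le w+2L_Hw^2\qquad\text{if }L_Hw\le1/2.
\end{equation}
Let $t=w+2L_Hw^2\le2w$, and consider the continuous map
\[
v\mapsto(A+\lambda I)^{-1}\big(p-\nabla F(\xs+v)+Av\big).
\]
We have $\|(A+\lambda I)^{-1}A\|\le1$. Assumption~\ref{as:A} gives $\|A^{-1}\nabla F(\xs+v)-v\|\le L_H\|v\|^2/2$. So on $\BB(0,t)$, the values of the map have norm at most $w+L_Ht^2/2\le t$. By Brouwer's theorem it has a fixed point in this ball. That fixed point is $S(p)$, which proves \eqref{eq:inverse}.

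Next we show that
\begin{equation}\label{eq:shift}
\|S(p_0+p)\|\le w+2L_Hw^2+3\theta e\qquad\text{if }L_Hw\le1/4.
\end{equation}
If $\bmu=\mu$, this follows from \eqref{eq:inverse} and $\|S(p_0+p)-S(p)\|\le\lambda e/\mu=\theta e$. Otherwise $\|A^{-1}p_0\|\le s:=\theta e/(1+L_HR)$. Since $e\le2R$, we have $L_Hs\le2\theta\le1/4$. We may therefore apply \eqref{eq:inverse} to $p_0+p$, and obtain
\[
\|S(p_0+p)\|\le w+2L_Hw^2+s(1+4L_Hw+2L_Hs)\le w+2L_Hw^2+3\theta e.
\]

On $\mathcal E$, apply \eqref{eq:shift} with $p=-\xi$. Including $\eta$ changes $S$ by at most $\|\eta\|/\lambda$, which gives the first claim. For the second, apply \eqref{eq:shift} with $p=0$. Including $\xi+\eta$ changes $S$ by at most $\|\xi\|/\mu+\|\eta\|/\lambda$, and $\|\xi\|\le LW$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

Since $\theta^{-1}\sqrt{L/\lambda}\ge8$, we have $T+1\le5\theta^{-1}\sqrt{L/\lambda}$. Hence
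\[
Tm\le5\theta^{-3/2}\sqrt{L/\bmu}+50\theta^{-6}\zeta^2/\bmu^2\le B_\theta.
\]

Condition on $z_1,\dots,z_N$, and add a constant to $G$ so that $G(\ux)=0$. The function $G$ is $\lambda$-strongly convex and $2L$-smooth. Define
\[
a_t=\frac t{4L},\qquad S_t=\sum_{i=1}^ta_i=\frac{t(t+1)}{8L},\qquad\Phi_t=S_tG(u_t)+\frac12\|v_t-\ux\|^2.
\]
Then $a_t^2\le S_t/(2L)$ and $a_t(v_{t-1}-w_t)=S_{t-1}(w_t-u_{t-1})$.

Let $\EE_t$ denote expectation given everything before step $t$. Put $p_t=\nabla G(w_t)=\EE_tg_t$ and $s_t^2=\EE_t\|g_t-p_t\|^2$. Smoothness and expansion of the square give
\begin{align*}
\EE_tG(u_t)&\le G(w_t)-\frac{\|p_t\|^2-s_t^2}{4L},\\
\tfrac12\EE_t\|v_t-\ux\|^2&\le\tfrac12\|v_{t-1}-\ux\|^2-a_t\langle p_t,v_{t-1}-\ux\rangle+\frac{S_t}{4L}\big(\|p_t\|^2+s_t^2\big).
\end{align*}
By strong convexity,
\begin{align*}
a_t\langle p_t,v_{t-1}-\ux\rangle&=a_t\langle p_t,w_t-\ux\rangle+S_{t-1}\langle p_t,w_t-u_{t-1}\rangle\\
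&\ge S_tG(w_t)-S_{t-1}G(u_{t-1})+\tfrac12a_t\lambda\|w_t-\ux\|^2.
\end{align*}
Combining these three inequalities, we get
\[
\EE_t\Phi_t\le\Phi_{t-1}-\frac{a_t\lambda}2\|w_t-\ux\|^2+\frac{S_ts_t^2}{2L}.
\]
Assumption~\ref{as:B} gives $s_t^2\le\zeta^2\|w_t-x\|^2/m$. Since $S_t=a_t(t+1)/2$, the choice of $m$ yields
\[
\frac{S_ts_t^2}{2L}\le\frac{a_t\lambda\theta^2}{4}\big(\|w_t-\ux\|^2+\|x-\ux\|^2\big).
\]
The part involving $w_t$ is absorbed by the negative term above. Summing over $t$ gives
\[
\frac{\lambda S_T}2\EE\|u_T-\ux\|^2\le\EE\Phi_T\le\Big(\frac12+\frac{\lambda\theta^2S_T}4\Big)\|x-\ux\|^2.
\]
The claim follows because $\lambda S_T\ge2/\theta^2$. \qed

\section{Proofs deferred from Section~\ref{sec:upper}}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. The hypothesis on $n$ ensures that $B_\theta\le\gamma n/16$, so $N\ge(1-\gamma/8)n\ge B_\theta$. It also ensures that $n_1\gtrsim\gamma n$ and that Theorem~\ref{thm:const} applies to the three runs. Their errors $e_1,e_2,e_3$ are independent and satisfy
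\[
\EE e_i^2\le a+b,\qquad a=\frac{C\tau}{\gamma n},\qquad b=2R^2\exp(-c\gamma n/q).
\]

\paragraph{The selected point.}
Let $t$ be the median of the $e_i$, and let $e=\|\tilde x-\xs\|$. Two outputs lie in $\BB(\xs,t)$. A closest pair is thus at distance at most $2t$, and it contains one of these two outputs. Hence $e\le3t$. Since $t^4\le\sum_{i<j}e_i^2e_j^2$, independence gives
\[
\EE e^4\le243(a+b)^2,\qquad\EE e^2\le16(a+b).
\]
Using the first bound if $b\le a$ and the second otherwise, we obtain
\begin{equation}\label{eq:tail}
\EE[e^2\mathbf 1\{e>r\}]\le C(a^2/r^2+b).
\end{equation}

\paragraph{The last epoch.}
Apply Proposition~\ref{prop:epoch}(a) conditionally on $\tilde x$. Suppose first that $e\le r$. Then $\xs\in\BB(\tilde x,r)$, so $\|\hx-\xs\|\le\min\{\Delta,2r\}$. If $W\le2r$, then $L_HW\le\gamma/16$ and $\Delta\le(1+\gamma/8)W+U$. If $W>2r$, then $\|\hx-\xs\|\le W$. In both cases,
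\[
\|\hx-\xs\|\le(1+\gamma/8)W+U.
\]
If instead $e>r$, then $\|\hx-\xs\|\le2e$. Young's inequality now gives
\[
\EE\|\hx-\xs\|^2\le\Big(1+\frac\gamma8\Big)^3\frac\tau N+\frac9\gamma\EE U^2+4\EE[e^2\mathbf 1\{e>r\}].
\]

The first term is at most $(1+2\gamma/3)\tau/n$. For small enough $c_1$, the second is at most
\[
\frac{C\theta^2}{\gamma}\Big(a+b+\frac\tau n\Big)\le\frac{\gamma\tau}{6n}+Cb.
\]
By \eqref{eq:tail} and the hypothesis on $n$, the third is at most
\[
\frac{CL_H^2\tau}{\gamma^4n}\cdot\frac\tau n+Cb\le\frac{\gamma\tau}{6n}+Cb.
\]
Adding the three bounds proves the theorem. \qed

\section{Proofs deferred from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

Take $f(x,z)=\frac L2(x-z)^2$ and $z\sim N(\vartheta,\tau)$, where $|\vartheta|\le R$. This instance is in $\cP$, with $\xs=\vartheta$. The van Trees inequality \cite{Gill} bounds the Bayes risk below by $(nI+I_0)^{-1}$. Here $I=1/\tau$ is the Fisher information of one sample, and $I_0$ is that of the prior. The prior density $R^{-1}\cos^2(\pi\vartheta/(2R))$ on $[-R,R]$ has $I_0=\pi^2/R^2$. \qed

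\subsection{Proof of Proposition~\ref{prop:lower}(b)}

Use the function $\phi$ of Section~\ref{sec:warm} with $h=\omega$ and $a=R$. By \eqref{eq:wells},
\[
b\le\mu R+\frac{2\omega R}{1+L_HR}\le3\bmu R.
\]
Let $p=9\bmu^2/(9\bmu^2+\zeta^2)$. Under $P_\pm$, let $z=\pm1$ with probability $p$ and $z=0$ otherwise. Define
\[
f(x,z)=\phi(x)-\frac b{2R}x^2+\frac{b|z|}{2Rp}(x-zR)^2.
\]
The population objective is $F_\pm$ plus a constant. Also $\nabla f(\pm R,z)=0$ almost surely under $P_\pm$, so $\Lambda=0$. The noise increment between $x$ and $x'$ is $(|z|/p-1)(b/R)(x-x')$. Its second moment is
\[
\frac{1-p}p\cdot\frac{b^2}{R^2}(x-x')^2\le\zeta^2(x-x')^2.
\]
Both instances are therefore in $\cP$.

Under either law, all $n$ samples vanish with probability $(1-p)^n\ge\exp(-9n\bmu^2/\zeta^2)$. On this event the estimator has the same distribution in both instances, and $\frac12[(\hx-R)^2+(\hx+R)^2]\ge R^2$. \qed

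\subsection{Proof of Proposition~\ref{prop:lower}(c)}

\paragraph{The instance.}
Let $k=n+1$ and $\beta=(\sqrt{L/\omega}-1)/(\sqrt{L/\omega}+1)$. Let $M$ be the $2k\times2k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\beta)$. By Gershgorin's theorem, $H=\omega I+\frac{L-\omega}4M$ has spectrum in $[\omega,L]$.

Let $u$ have norm $R$ and entries $u_i$ proportional to $\beta^i$. Since $2-\beta-\beta^{-1}=-4\omega/(L-\omega)$, the vector $Hu$ is a multiple of the first basis vector $\mathbf e_1$.

Put $m=2k^2$, $\mathbf H=H\otimes I_m$, $\mathbf u=u\otimes\mathbf e_1$ and $\mathbf b=\mathbf H\mathbf u$. For a Haar-distributed orthogonal matrix $O$, consider the noiseless instance
\[
f(x,z)=\tfrac12\langle Ox-\mathbf u,\mathbf H(Ox-\mathbf u)\rangle.
\]
It belongs to $\cP$. Its minimizer is $O^\top\mathbf u$, and its gradient is $O^\top(\mathbf HOx-\mathbf b)$.

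\paragraph{Revealing the rotation.}
We generate $O$ as the method runs. At each time, $O$ has been revealed on a subspace $\mathcal X$ with image $\mathcal Y$. Given the past, its restriction $\mathcal X^\perp\to\mathcal Y^\perp$ is a uniformly random isometry.

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. If the $t$-th query $x_t$ is not in $\mathcal X$, we map its normalized component in $\mathcal X^\perp$ to the normalized component of $g_t$ in $\mathcal Y^\perp$. To answer the query, we reveal $O^\top$ on $\mathbf HOx_t-\mathbf b$ using fresh randomness, which adds that vector to $\mathcal Y$. By induction, after $t$ answers,
\[
\mathcal Y\subseteq\spn\{\mathbf H^i\mathbf b:0\le i<t\}+\spn\{\mathbf H^ig_j:0\le i\le t,\ 1\le j\le t\}.
\]
Treat the output as a $k$-th query that is not answered. Since $H$ is tridiagonal, $O\hx\in\mathcal K+\mathcal W$, where
\[
\mathcal K=\spn\{\mathbf e_i\otimes\mathbf e_1:i\le k\},\qquad\mathcal W=\spn\{\mathbf H^ig_j:0\le i<k,\ 1\le j\le k\}.
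\]

\paragraph{The distance to the minimizer.}
Let $\Pi_l$ be the projection onto $\RR^{2k}\otimes\mathbf e_l$. The space $\mathcal W$ has dimension at most $k^2$, and its law is invariant under permutations of these $m$ blocks. Hence $Z=\trace(\Pi_{\mathcal W}\Pi_1)$ satisfies $\EE Z\le k^2/m=1/2$.

For $v\in\mathcal K$, the vector $\mathbf u-v$ lies in the range of $\Pi_1$, so $\|\Pi_{\mathcal W}(\mathbf u-v)\|^2\le Z\|\mathbf u-v\|^2$. Thus, for every $w\in\mathcal W$,
\[
\|\mathbf u-v-w\|^2\ge(1-Z)_+\|\mathbf u-v\|^2\ge(1-Z)_+\sum_{i>k}u_i^2=(1-Z)_+\frac{R^2\beta^{2k}}{1+\beta^{2k}}.
\]
The risk averaged over $O$ is therefore at least $R^2\beta^{2k}/4$. Finally, when $L\ge2\omega$ we have $\log(1/\beta)\le2/(\sqrt{L/\omega}-1)\le7\sqrt{\omega/L}$. \qed

\end{document}
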